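\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\softO}{\tilde{O}}
\newcommand{\pos}{\mathrm{pos}}
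\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\diag}{diag}

\title{Cauchy-like matrices over finite fields: dynamic rank, determinant
and linear systems in time $\alpha^2N^{\eps}$ per update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matrices with displacement structure can be processed in time quasilinear in
their dimension, and classical updating techniques still take linear time when
a single row or column changes. We show that for Cauchy-like matrices over a
finite field $\F_q$, the dependence on the dimension can be almost removed.
Suppose that the nodes are pairwise distinct, that there are at most $N$ rows
and $N$ columns, and that the generators have length $\alpha\le N$. For every
fixed $\eps>0$, we give a deterministic data structure that inserts or deletes
any row or column in $O(\alpha^2N^\eps(\log q)^{1+o(1)})$ bit operations in the
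worst case, while maintaining the rank, the determinant, and the solvability of
a linear system. It returns entries of a solution, of a nullspace basis, or of
the inverse, at a cost where $N^\eps$ is replaced by a power of $\log N$. The
matrix may be rectangular or singular at any time. The approach stores a
reduced basis of a module of rational vectors as a product that only grows at
one end, and reads it through the evaluation structure of Kedlaya and Umans.
Three lower bounds complete the result. Under the strong exponential time
hypothesis, changing a diagonal of an $n\times n$ Toeplitz matrix requires time
$n^{1-o(1)}$. Under the online matrix-vector conjecture, the exponent of
$\alpha$ cannot be lowered. Unconditionally, algorithms over $\mathbb{C}$ that
use only field operations need $\Omega(N)$ of them per update.
\end{abstract}

\noindent\textbf{Key words.} structured matrices, displacement rank, dynamic
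algorithms, linear systems, nullspace, polynomial matrices, rational
interpolation, lower bounds

\smallskip
\noindent\textbf{MSC codes.} 68W30, 15B05, 68P05, 68Q25

\section{Introduction}
\label{sec:intro}

Structured matrices often come in sequences. In rational interpolation, in the
decoding of algebraic codes, or in elimination with pivoting, each matrix is
obtained from the previous one by adding or removing a row or a column, and the
next change may depend on the answers found so far. The cost of treating one
such matrix is now well understood. This article is about the cost of passing
from one matrix to the next.

\paragraph{Displacement structures.}
Following Kailath, Kung, and Morf \cite{KKM79}, a matrix
$A\in\K^{m\times n}$ is stored as a generator, that is, a pair
$G\in\K^{m\times\alpha}$, $H\in\K^{n\times\alpha}$ with $\phi(A)=GH^\tr$ for a
fixed invertible operator $\phi$. The Toeplitz-like, Vandermonde-like, and
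Cauchy-like structures correspond respectively to
\[
  \phi(A)=A-ZAZ^\tr,\qquad \phi(A)=A-D_xAZ^\tr,\qquad \phi(A)=D_xA-AD_y .
\]
Here $Z$ is the down-shift matrix, $D_x=\diag(x_1,\dots,x_m)$, and
$D_y=\diag(y_1,\dots,y_n)$; see \cite{Pan01}. The elements $x_i$ and $y_j$ are
called nodes. Writing $g_i$ for the rows of $G$ and $h_j$ for the columns of
$H^\tr$, a Cauchy-like matrix has entries
\begin{equation}
  \label{eq:cauchy}
  A_{ij}=\frac{g_ih_j}{x_i-y_j}.
\end{equation}
Thus each of its rows and columns is specified by $\alpha+1$ field elements,
whatever the dimensions. This leaves room for updates in sublinear time.

\paragraph{Problem and context.}
We study the following problem. Replacing a node, a generator vector, or an
entry of the right-hand side amounts to a deletion followed by an insertion.

\begin{problem}[Dynamic Cauchy-like system]
\label{pbm:dyn}
\leavevmode\\
\emph{Parameters:} a field $\K$ and integers $N\ge2$ and $1\le\alpha\le N$.\\
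\emph{State:} a list of $m\le N$ rows $(x_i,g_i,v_i)$ and a list of $n\le N$
columns $(y_j,h_j)$, both initially empty. The $m+n$ nodes present at any given
time are pairwise distinct. The state defines the matrix $A$ of
\eqref{eq:cauchy} and the vector $v=(v_i)_i\in\K^m$.\\
\emph{Update:} insert or delete one row or one column, at any position. Then
report the rank of $A$, its determinant if $m=n$, and whether $Au=v$ has a
solution.\\
\emph{Query:} return a requested entry of a solution $u$ (if there is one), of
a basis of the nullspace of $A$, or of $A^{-1}$ (if it exists). The same
solution and the same basis must be used until the next update.
\end{problem}

\paragraph{Static solvers and updating techniques.}
Quasilinear algorithms for structured systems go back to Morf \cite{Morf80} and
to Bitmead and Anderson \cite{BA80}. The current bound is
$\softO(\alpha^{\omega-1}N)$ field operations, where $\omega$ is the exponent
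of matrix multiplication. It was first reached with randomization (see
\cite{BJMS17}). Khichane and Neiger \cite{KN26} recently obtained it
deterministically, for systems and for nullspaces, by working with reduced
bases of polynomial modules. Their point of view is the starting point of this
article.

There are also algorithms that proceed one row or one column at a time, such as
elimination on generators \cite{GKO95} and iterative M-Pad\'e approximation
\cite{VB92,BL00}. The removal of an interpolation point has been used in
Reed--Solomon decoding \cite{ZZW09}. In these methods a step rewrites a whole
generator or a whole basis, and so takes time at least linear in $N$. Dynamic
algorithms for unstructured matrices \cite{San04,BNS19,BKZ26} take superlinear
time per update when the rank is of order $N$. We know of no earlier sublinear
bound for Problem~\ref{pbm:dyn}, even for $\alpha=2$.

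\paragraph{Dynamic algebra and polynomial evaluation.}
For algorithms restricted to field operations, many dynamic problems on
polynomials require linear time \cite{RT97,FHM01}. Evaluation at a new point is
one of them. Over finite fields, Kedlaya and Umans \cite{KU11} bypassed this
obstacle: after an almost linear preprocessing, a polynomial can be evaluated
anywhere in polylogarithmic time. Their structure has been combined with
hierarchical rebuilding in \cite{LMW23}.

For $\alpha=1$, Cauchy's formula reduces the determinant to evaluating products
of linear factors, a dynamic problem considered by Larsen \cite{Lar12}. Such a
product splits along any partition of its factors, so the logarithmic method of
Bentley and Saxe \cite{BS80} applies directly. For $\alpha\ge2$, the rank and
the determinant do not split in this way.

\paragraph{Main results.}
Throughout, $\lambda$ denotes a quantity of the form $(\log q)^{1+o(1)}$.

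\begin{theorem}
\label{thm:main}
Fix $\eps>0$. Over $\K=\F_q$, there is a deterministic data structure for
Problem~\ref{pbm:dyn} which performs each update in $O(\alpha^2N^\eps\lambda)$
bit operations and answers each query in $\alpha^2(\log N)^{O(1)}\lambda$ bit
operations. Both bounds hold in the worst case.
\end{theorem}

No genericity is assumed. The nodes need not be known in advance, and a node
may be reused once it has been deleted.

We derive two consequences. The rank, determinant, and solvability of a
Vandermonde-like system can be maintained at the same cost under row updates,
provided $n$ field elements are never used as nodes
(Corollary~\ref{cor:vandermonde}). For Reed--Solomon codes, a received symbol
can be changed in time $O(N^\eps\lambda)$. Whenever the word lies within the
unique decoding radius, the number of errors is then known and any corrected
symbol is available in polylogarithmic time (Corollary~\ref{cor:rs}).

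The next theorem shows that the Cauchy-like structure, the factor $\alpha^2$,
and the use of non-algebraic operations each play a necessary part. We write
SETH for the strong exponential time hypothesis, and OMv for the online
matrix-vector conjecture \cite{HKNS15}.

\begin{theorem}
\label{thm:lower}
Let $\eta>0$ be a constant.
\begin{enumerate}[(i)]
\item Under SETH, no data structure decides, over all prime fields $\F_p$,
  whether an $n\times n$ Toeplitz matrix is singular under changes of one
  diagonal, with polynomial preprocessing time and amortized update time
  $n^{1-\eta}(\log p)^{O(1)}$. The same holds for Vandermonde-like matrices
  with $\alpha=3$, under changes of one entry of $H$.
\item Under OMv, no data structure solves Problem~\ref{pbm:dyn} with
  $N=\alpha$ over all prime fields $\F_p$, with polynomial preprocessing time
  and amortized update time $\alpha^{2-\eta}(\log p)^{O(1)}$.
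\item Over $\mathbb{C}$, a deterministic data structure for
  Problem~\ref{pbm:dyn} that handles field elements only through arithmetic
  operations and zero tests needs $\Omega(N)$ operations per update, even
  amortized and for $\alpha=1$.
\end{enumerate}
\end{theorem}

In the static setting, the three structures reduce to one another in
quasilinear time \cite{Pan90}. Under SETH, they are far apart in the dynamic
setting. A generator is cheap to modify on a side where the operator is
diagonal, whereas on a side where it is a shift, recomputing from scratch is
essentially optimal for bounded $\alpha$.

\paragraph{Overview of the approach.}
We attach to $A$ a $\K[x]$-module $\cL\subset\K(x)^\alpha$. Each column of $A$
allows a simple pole, and each row imposes an interpolation condition. This
dictionary is classical in rational matrix interpolation \cite{BGR90,OP98}. As
in \cite{KN26}, the degrees of a reduced basis $P$ give the rank, and the basis
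itself describes all solutions. One update may alter all the coefficients of
$P$, so we never write it down. Three observations make this possible.

First, every update multiplies $P$ on the right by an elementary matrix of
degree one. This holds for deletions too, however old the deleted row or column
is. The elementary matrix, and the factor by which a suitable bordered
determinant changes, are found from one Laurent coefficient of $P$ or $P^{-1}$
at the node concerned. Hence $P=E_1\cdots E_t$ is a product that only grows at
its right end, and we only need local information about it.

Second, a product of $L\ge\alpha$ consecutive factors has entries of degree at
most $L$, independently of $N$, and can be written out in $\softO(\alpha^2L)$
operations. We do this for dyadic intervals of time, and preprocess the entries
as in \cite{KU11}.

Third, we must evaluate at points where many factors have poles, and a direct
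analysis loses precision at each of them. But every product of consecutive
factors has poles of order at most two. It follows that a constant number of
Laurent coefficients suffices.

\paragraph{Perspectives.}
We do not know whether $N^\eps$ can be replaced by a power of $\log N$. Our
structure maintains the rank but does not exhibit a maximal nonsingular
submatrix, and in the decoding application it does not detect that the word has
left the decoding radius. Repeated nodes, which occur in list decoding with
multiplicities, are not treated here.

\paragraph{Outline.}
Section~\ref{sec:notation} fixes notation and recalls three known algorithms.
Section~\ref{sec:module} translates updates into operations on a module.
Section~\ref{sec:product} gives a data structure for long products of
elementary matrices. These are combined in Section~\ref{sec:main} to prove
Theorem~\ref{thm:main} and its consequences. Section~\ref{sec:lower} proves
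Theorem~\ref{thm:lower}.

\section{Notation and tools}
\label{sec:notation}

The unit column vectors are $\ve_1,\ve_2,\dots$, and $P_{*k}$ is the $k$th
column of a matrix $P$. The degree of a rational function is the degree of its
numerator minus that of its denominator. The degree of a vector is the largest
degree of its entries. Poles are always understood at finite points. For
$a\in\K$, we write $\res_a f$ for the coefficient of $(x-a)^{-1}$ in the
Laurent expansion of $f$ at $a$.

For a tuple $\delta$ of nonnegative integers, $|\delta|$ is the sum of its
entries. The $\delta$-degree of a polynomial column vector $(p_i)_i$ is
$\max_i(\deg p_i+\delta_i)$. The notation $\softO(\cdot)$ omits polylogarithmic
factors. We freely use fast polynomial multiplication, gcd, and multipoint
evaluation \cite{GG13}.

The field $\F_q$ is given as a quotient of $\F_p[z]$. Over $\F_q$ we count bit
operations on a random access machine. The quantity
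$\lambda=(\log q)^{1+o(1)}$ is chosen large enough to cover one field operation
and the dependence on $q$ in the next lemma. Constants, including exponents of
logarithms, may depend on $\eps$. The three algorithms below are deterministic.

\begin{lemma}[{\cite[Thm.~5.1]{KU11}}]
\label{lem:ku}
Fix $\eps>0$. A polynomial over $\F_q$ of degree at most $L$, with $L\ge2$, can
be preprocessed in $O(L^{1+\eps}\lambda)$ bit operations so that its value at
any point of $\F_q$ is then obtained in $(\log L)^{O(1)}\lambda$ bit
operations.
\end{lemma}

\begin{lemma}[{\cite[Secs.~3 and~4]{ZLS12}}]
\label{lem:kernel}
Let $F\in\K[x]^{\alpha\times2\alpha}$ have rank $\alpha$, let
$M\in\K[x]^{2\alpha\times2\alpha}$, and let $\delta\in\N^{2\alpha}$ bound the
column degrees of both. Using $\softO(\alpha^2(\alpha+|\delta|))$ field
operations, one can compute a basis $B\in\K[x]^{2\alpha\times\alpha}$ of the
right kernel of $F$ whose columns have $\delta$-degrees of sum at most
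$|\delta|$, together with the product $MB$.
\end{lemma}

\begin{lemma}[\cite{ZLS15}]
\label{lem:inverse}
Let $M\in\K[x]^{\beta\times\beta}$ be nonsingular, with column degrees of sum
at most $L$. The entries of $M^{-1}$ can be computed in
$\softO(\beta^2(\beta+L))$ field operations.
\end{lemma}

Fast gcd computations put these entries in lowest terms within the same bound.

\section{Row and column updates as module operations}
\label{sec:module}

In this section $\K$ is an arbitrary field. We define the module attached to a
Cauchy-like matrix, describe the effect of one update on its basis, and show
how to read the answers to Problem~\ref{pbm:dyn} from this basis.

\subsection{The module of a configuration}

A \emph{configuration} $\cC$ consists of a list of rows $(x_i,g_i)_{i\le m}$
and a list of columns $(y_j,h_j)_{j\le n}$. Its nodes are pairwise distinct,
and its vectors $g_i\in\K^{1\times\alpha}$ and $h_j\in\K^{\alpha\times1}$ are
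nonzero. Consider the space
\[
  \cU=\K[x]^\alpha\oplus\bigoplus_{j=1}^n\K\,\frac{h_j}{x-y_j}
  \ \subset\ \K(x)^\alpha .
\]
For $f\in\cU$, let $\rho_j(f)$ be the coefficient of $h_j/(x-y_j)$ in $f$, and
let $\gamma_i(f)=g_if(x_i)$. Set
\[
  \cL=\{f\in\cU \mid \gamma_1(f)=\dots=\gamma_m(f)=0\}.
\]

\begin{lemma}
\label{lem:basic}
\leavevmode
\begin{enumerate}[(i)]
\item $\cU$ and $\cL$ are $\K[x]$-modules. For $p\in\K[x]$ and $f\in\cU$, one
  has $\gamma_i(pf)=p(x_i)\gamma_i(f)$ and $\rho_j(pf)=p(y_j)\rho_j(f)$.
\item $\cL$ is free of rank $\alpha$. If the columns of $P$ form a basis of
  $\cL$, then all poles of $P$ are simple and lie at column nodes, and all
  poles of $P^{-1}$ are simple and lie at row nodes.
\item If $f\in\cU$ and $a\in\K$ is not a column node, then
  $(f-f(a))/(x-a)\in\cU$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) follows from $x/(x-y)=1+y/(x-y)$. Let $F_x=\prod_i(x-x_i)$ and
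$F_y=\prod_j(x-y_j)$. Then
$F_x\K[x]^\alpha\subseteq\cL\subseteq F_y^{-1}\K[x]^\alpha$. So $\cL$ is free
of rank $\alpha$, and both $F_yP$ and $F_xP^{-1}$ are polynomial matrices. This
gives (ii). Item (iii) is clear for polynomial $f$. For $f=h_j/(x-y_j)$, the
quotient equals $-f/(a-y_j)$.
\end{proof}

Fix a shift $s\in\Z^\alpha$. We order the monomials $x^e\ve_k$, with $e\in\Z$,
by comparing the pairs $(e+s_k,k)$ lexicographically. By expansion in powers of
$1/x$, each nonzero vector of $\K(x)^\alpha$ has a leading term. The next
definition is the monic shifted weak Popov form, with negative degrees allowed.

\begin{definition}
A basis $P$ of $\cL$ is \emph{normalized}, with degrees $d\in\Z^\alpha$, if for
every $k$ the leading term of $P_{*k}$ is $x^{d_k}\ve_k$, with coefficient $1$.
\end{definition}

\begin{lemma}
\label{lem:leading}
Let $P$ be normalized with degrees $d$. The leading monomial of a nonzero
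vector $\sum_kp_kP_{*k}$, where $p_k\in\K[x]$, is the largest of the monomials
$x^{d_k+\deg p_k}\ve_k$ with $p_k\ne0$. In particular, the leading monomials of
elements of $\cL$ are exactly the $x^e\ve_k$ with $e\ge d_k$, and $d$ does not
depend on the choice of $P$.
\end{lemma}

\begin{proof}
The listed monomials are the leading monomials of the summands. They are
pairwise distinct, so the largest one cannot cancel.
\end{proof}

For the empty configuration, the identity matrix is a normalized basis and
$d=0$.

\subsection{The effect of one update}

Consider two configurations that differ by one row or by one column. We denote
by $\cC^+$ the one with fewer rows or more columns, and by $\cC^-$ the other.
Let $a$ be the node of the row or column in which they differ, and let $\ell$
be the corresponding form $\gamma_i$ or $\rho_j$, defined on $\cU^+$. Then
\[
  \cL^-=\{f\in\cL^+\mid\ell(f)=0\},\qquad \ell(pf)=p(a)\ell(f).
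\]
Inserting a row or deleting a column leads from $\cC^+$ to $\cC^-$; we call
this update \emph{shrinking}. The reverse update is \emph{growing}. The first
is governed by a row vector $r$ and the second by a column vector $c$.

\begin{lemma}[Local data]
\label{lem:local}
Let $P^+$ and $P^-$ be bases of $\cL^+$ and $\cL^-$. If the configurations
differ by a row $(a,g)$, choose a constant column vector $w$ with $gw=1$ and set
\[
  r=gP^+(a),\qquad c=\res_a\big((P^-)^{-1}w\big).
\]
If they differ by a column $(a,h)$, choose a constant row vector $w$ with
$wh=1$ and set
\[
  r=\res_a(wP^+),\qquad c=P^-(a)^{-1}h .
\]
In both cases $r_k=\ell(P^+_{*k})$ for all $k$, and the vector $f=P^-c/(x-a)$
satisfies $f\in\cL^+$ and $\ell(f)=1$. In particular, $r\neq0$ and $c\ne0$.
\end{lemma}

\begin{proof}
These vectors are well defined by Lemma~\ref{lem:basic}(ii), and the formula
for $r_k$ is the definition of $\ell$.

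In the case of a row, write $(P^-)^{-1}w=c/(x-a)+b$, where $b$ has no pole at
$a$. Then $f=w-P^-b$ has no pole at $a$. Thus $P^-c$ vanishes at $a$, and
$f\in\cU^-=\cU^+$ by Lemma~\ref{lem:basic}(iii). Since $gP^-(a)=0$, we get
$\ell(f)=gw=1$.

In the case of a column, $P^-c$ takes the value $h$ at $a$. By
Lemma~\ref{lem:basic}(iii), $f-h/(x-a)\in\cU^-$. Hence $f\in\cU^+$ and
$\ell(f)=1$.

In both cases, each row of $\cC^+$ has a node $x_i\neq a$, and
$(x_i-a)\gamma_i(f)=\gamma_i(P^-c)=0$. So $f\in\cL^+$. Finally, $c\neq0$
because $f\ne0$, and $r\neq0$ because $\ell$ does not vanish on $\cL^+$.
\end{proof}

The first item below is the usual step of iterative M-Pad\'e approximation
\cite{VB92,BL00}. The second one goes in the opposite direction.

\begin{lemma}[Change of basis]
\label{lem:step}
Let $P$ be a normalized basis, with degrees $d$, for the configuration before
an update. A normalized basis $P'$ after the update is obtained as follows.
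\begin{enumerate}[(i)]
\item For a shrinking update, let $k$ be the index with $r_k\ne0$ for which
  $x^{d_k}\ve_k$ is smallest. Set
  \[
    P'_{*k}=(x-a)P_{*k},\qquad P'_{*l}=P_{*l}-(r_l/r_k)P_{*k}\quad(l\neq k).
  \]
  The new degrees are $d+\ve_k$.
\item For a growing update, let $k$ be the index with $c_k\ne0$ for which
  $x^{d_k}\ve_k$ is largest. Set
  \[
    P'_{*k}=\frac{Pc}{c_k(x-a)},\qquad P'_{*l}=P_{*l}\quad(l\neq k).
  \]
  The new degrees are $d-\ve_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases, the choice of $k$ gives the announced leading terms. It remains
to see that the columns of $P'$ generate the new module.

In (i), the columns of $P'$ lie in $\cL^-$. Every element of $\cL^+$ can be
written $pP_{*k}+\sum_{l\ne k}p_lP'_{*l}$ with polynomial coefficients, and its
image by $\ell$ is $p(a)r_k$. So it lies in $\cL^-$ exactly when $x-a$ divides
$p$.

In (ii), we have $P'_{*k}=f/c_k$ with $f$ as in Lemma~\ref{lem:local}, so the
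columns of $P'$ lie in $\cL^+$. The module they generate contains $f$ and
$P_{*k}=(x-a)P'_{*k}-\sum_{l\ne k}(c_l/c_k)P_{*l}$. Thus it contains
$\cL^-+\K f=\cL^+$.
\end{proof}

By induction from the empty configuration, a normalized basis always exists,
and
\begin{equation}
  \label{eq:sum}
  d_1+\dots+d_\alpha=m-n .
\end{equation}

\subsection{A determinant that never vanishes}

The matrix $A$ may be singular or rectangular for a long time, so $\det A$
cannot be followed through successive ratios. We follow instead the determinant
of a bordered matrix, which is analogous to the multigradients of \cite{BL00}.

Consider a finite sequence of updates starting from the empty configuration.
Fix an even integer $D$ larger than their number, so that $|d_k|<D$ at all
times. This integer is used in the analysis only. The space
$\cU_D=\{f\in\cU\mid\deg f<D\}$ has the ordered basis formed by the vectors
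$h_j/(x-y_j)$, followed by the $x^e\ve_k$ for $0\le e<D$. On this space,
consider the forms $\gamma_1,\dots,\gamma_m$, followed by the forms
\[
  \psi_{k,e}(f)=\text{coefficient of $x^e\ve_k$ in the expansion of $f$ in
  powers of $1/x$},\qquad d_k\le e<D .
\]
In both lists, pairs $(k,e)$ are sorted by increasing $k$, then by increasing
$e$. Let $\hat A$ be the matrix whose rows express these forms on this basis.
It is square by \eqref{eq:sum}. We set $\tau=\det\hat A$.

For the empty configuration, $\tau=1$. In general $\tau\ne0$: a nonzero vector
annihilated by all the forms would lie in $\cL$, and its leading monomial would
contradict Lemma~\ref{lem:leading}.

\begin{lemma}
\label{lem:tau}
With the notation of Lemma~\ref{lem:step}, a shrinking update multiplies $\tau$
by $(-1)^\sigma r_k$ and a growing update multiplies it by $(-1)^\sigma c_k$,
where
\[
  \sigma=m^++\pos+1+d_1+\dots+d_{k-1}.
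\]
Here $m^+$ is the number of rows of $\cC^+$, and $\pos$ is the position of the
inserted or deleted item in the list that contains it.
\end{lemma}

\begin{proof}
Consider a shrinking update. In $\hat A^+$, the form $\psi_{k,d_k}$ occupies
the row of index $\iota=m^++1+\sum_{l<k}(D-d_l)$. Let $A^*$ be the matrix
obtained by putting $\ell$ in this row. By Cramer's rule,
$\det A^*=\ell(f^*)\,\tau^+$, where $f^*\in\cU^+_D$ is the vector on which
$\psi_{k,d_k}$ equals $1$ and all other forms of $\hat A^+$ vanish.

This vector lies in $\cL^+$. By Lemma~\ref{lem:leading}, its leading term can
only be $x^{d_k}\ve_k$. By the same lemma, $f^*-P_{*k}$ is a polynomial
combination of columns $P_{*l}$ whose leading monomials are smaller than
$x^{d_k}\ve_k$. These columns have $r_l=0$ by the choice of $k$. Hence
$\ell(f^*)=r_k$.

If a row is inserted, then $\hat A^-$ is obtained from $A^*$ by moving row
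$\iota$ to position $\pos$. If a column is deleted, then row $\iota$ of $A^*$
is $\ve_\pos^\tr$, and $\hat A^-$ is obtained by removing this row and column
$\pos$. In both cases $\tau^-=(-1)^{\iota+\pos}r_k\tau^+$. Since $D$ is even,
$\iota+\pos$ has the parity of $\sigma$.

For a growing update, apply this result to the reverse update, starting from
the basis $P'$. Its vector $r$ is $\ve_k^\tr/c_k$ by Lemma~\ref{lem:local}. So
$k$ and $\sigma$ are unchanged, and $\tau^-=(-1)^\sigma\tau^+/c_k$.
\end{proof}

\subsection{Rank, nullspace, inverse, and solutions}

The first item below gives a nullspace basis of the same Vandermonde-like shape
as the one computed in \cite{KN26}.

\begin{proposition}
\label{prop:answers}
Take the shift $s=0$, and let $P$ be a normalized basis with degrees $d$. Let
$r^{(j)}$ and $c^{(i)}$ be the vectors given by Lemma~\ref{lem:local} for the
deletion of column $j$ and of row $i$, respectively.
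\begin{enumerate}[(i)]
\item The vectors $(y_j^{\,e}\,r^{(j)}_k)_{j\le n}$, for $1\le k\le\alpha$ and
  $0\le e<-d_k$, form a basis of the nullspace of $A$. The rank of $A$ is
  $n-\sum_k\max(0,-d_k)$.
\item $A$ is square and invertible if and only if $d=0$. In that case
  $\det A=\tau$ and $(A^{-1})_{ji}=r^{(j)}c^{(i)}/(y_j-x_i)$.
\item Suppose that the first entry of each $h_j$ is $0$ and that the first
  entry of each $g_i$ is $-v_i$. Then $Au=v$ has a solution if and only if
  $d_1=0$, and in that case $u=(r^{(j)}_1)_{j\le n}$ is one.
\end{enumerate}
\end{proposition}

\begin{proof}
The map $u\mapsto f_u=\sum_ju_jh_j/(x-y_j)$ is a bijection from $\K^n$ to the
vectors of negative degree in $\cU$. It satisfies $\rho_j(f_u)=u_j$ and
$\gamma_i(f_u)=(Au)_i$. Recall that $r^{(j)}_k=\rho_j(P_{*k})$.

(i) The nullspace corresponds to the vectors of negative degree in $\cL$. By
Lemma~\ref{lem:leading}, the vectors $x^eP_{*k}$ with $0\le e<-d_k$ form a
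basis of this space.

(ii) The equivalence follows from (i) and \eqref{eq:sum}. When $d=0$, we have
$\hat A=\left[\begin{smallmatrix}A&*\\0&I\end{smallmatrix}\right]$, so
$\tau=\det A$. The vector $f=Pc^{(i)}/(x-x_i)$ then has negative degree. By
Lemma~\ref{lem:local}, it equals $f_u$ with $Au=\ve_i$. Moreover
$(y_j-x_i)u_j=\rho_j(Pc^{(i)})=r^{(j)}c^{(i)}$.

(iii) The smallest monomial of nonnegative degree is $x^0\ve_1$. So the vectors
of $\cU$ with leading term $x^0\ve_1$ are exactly the $\ve_1+f_u$. Such a vector
lies in $\cL$ if and only if $Au=v$. By Lemma~\ref{lem:leading}, a solution
exists if and only if $d_1\le0$. The first entry of $P_{*1}$ is a polynomial,
so $d_1\ge0$. When $d_1=0$, the vector $P_{*1}$ itself has the form
$\ve_1+f_u$.
\end{proof}

\section{Computing local expansions of long products}
\label{sec:product}

We call \emph{elementary} a matrix $E=C\Delta$, where $C$ is a constant matrix
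with unit diagonal that differs from the identity in at most one row or in at
most one column, and $\Delta$ is the identity with one diagonal entry replaced
by $(x-a)^{\pm1}$ for some $a\in\K$. It is described by $O(\alpha)$ field
elements, and $C^{-1}=2I-C$. In both cases of Lemma~\ref{lem:step}, we have
$P'=PE$ with $E$ elementary.

For a sequence $E_1,E_2,\dots$ of elementary matrices, write
\[
  P_t=E_1\cdots E_t,\qquad \Theta_{t,t'}=P_t^{-1}P_{t'} .
\]
The sequence is \emph{tame} if all poles of all the matrices $P_t$ and
$P_t^{-1}$ are simple. By Lemma~\ref{lem:basic}(ii), sequences produced by
updates are tame. This section proves the following result.

\begin{theorem}
\label{thm:product}
Fix $\eps>0$, and let $T\ge\max(2,\alpha)$. A tame sequence of at most $T$
elementary matrices over $\F_q$ can be stored deterministically so as to
support the following operations, with worst-case costs.
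\begin{itemize}
\item \textup{\texttt{Append}} receives the next matrix $E_t$, and costs
  $O(\alpha^2T^\eps\lambda)$.
\item \textup{\texttt{Expand}} receives $a\in\F_q$ and a constant row or column
  vector $w$. It returns the Laurent expansion at $a$ of $wP_t$ or of
  $P_t^{-1}w$ modulo $(x-a)^2$, and costs $\alpha^2(\log T)^{O(1)}\lambda$.
\end{itemize}
\end{theorem}

\subsection{Writing out a product}

A product tree on explicit entries would cost $\softO(\alpha^\omega L)$ for $L$
factors. We obtain a better bound by working with matrix fractions and
computing the entries only at the root.

\begin{lemma}
\label{lem:explicit}
Let $\Theta$ be the product of $L\ge\alpha$ given elementary matrices over a
field $\K$. The entries of $\Theta$ and $\Theta^{-1}$, in lowest terms, have
numerators and denominators of degree at most $L$. They can be computed in
$\softO(\alpha^2L)$ field operations.
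\end{lemma}

\begin{proof}
A \emph{description} of a nonsingular rational matrix is a way of writing it as
$RQ^{-1}$ with $R,Q\in\K[x]^{\alpha\times\alpha}$, together with a tuple
$\delta\in\N^\alpha$ that bounds the column degrees of
$\left[\begin{smallmatrix}R\\Q\end{smallmatrix}\right]$. Its \emph{weight} is
$|\delta|$. Nonsingular column operations on
$\left[\begin{smallmatrix}R\\Q\end{smallmatrix}\right]$ do not change
$RQ^{-1}$. We first compute a description of $\Theta$ of weight at most $L$.

\emph{Short products.} Split the factors into $\lceil L/\alpha\rceil$ groups of
at most $\alpha$ consecutive ones. In each group, start from $R=Q=I$ and
$\delta=0$, and multiply on the left by the factors, from last to first.
Multiplying by $C\Delta$ means scaling some row $k$ of $R$ by $(x-a)^{\pm1}$,
then applying $C$. The latter preserves the degree bounds. The scaling is
prepared as follows.

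For the exponent $-1$, let $\mu_l=R_{kl}(a)$. For the exponent $+1$, let
$\mu_l$ be the coefficient of $x^{\delta_l}$ in $R_{kl}$. If $\mu=0$, no
preparation is needed. Otherwise choose $j$ with $\mu_j\ne0$ and $\delta_j$
minimal. Cancel each other nonzero $\mu_l$ by subtracting from column $l$ a
constant multiple of column $j$ (exponent $-1$), or of $x^{\delta_l-\delta_j}$
times column $j$ (exponent $+1$). For the exponent $-1$, also multiply column
$j$ by $x-a$. In both cases, increase $\delta_j$ by one.

After this, the scaled row is polynomial and respects the bounds $\delta$. Each
factor thus adds at most one to the weight, and costs
$O(\alpha(\alpha+|\delta|))=O(\alpha^2)$ operations.

\emph{Merging.} Take two descriptions $(R_1,Q_1,\delta^{(1)})$ and
$(R_2,Q_2,\delta^{(2)})$. Apply Lemma~\ref{lem:kernel} with
\[
  F=[\,Q_1\;\;{-R_2}\,],\qquad M=\diag(R_1,Q_2),\qquad
  \delta=(\delta^{(1)},\delta^{(2)}),
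\]
and write $B=\left[\begin{smallmatrix}X\\Y\end{smallmatrix}\right]$. Since
$X=Q_1^{-1}R_2Y$ and $B$ has rank $\alpha$, the matrix $Y$ is nonsingular.
Therefore
\[
  R_1Q_1^{-1}R_2Q_2^{-1}=(R_1X)(Q_2Y)^{-1}.
\]
The column degrees of $MB$ are bounded by the $\delta$-degrees of the columns
of $B$. So $MB$ gives a description of the product, of weight at most
$|\delta^{(1)}|+|\delta^{(2)}|$. We merge the groups along a balanced tree.
Each level has $O(L/\alpha)$ nodes and total weight at most $L$, and so costs
$\softO(\alpha^2L)$.

\emph{Entries.} With $\Theta=RQ^{-1}$, we have
\[
  \begin{bmatrix}Q&0\\-R&I\end{bmatrix}^{-1}
  =\begin{bmatrix}Q^{-1}&0\\\Theta&I\end{bmatrix}.
\]
Lemma~\ref{lem:inverse} gives $\Theta$ in $\softO(\alpha^2L)$ operations. By
Cramer's rule, each entry of $\Theta$ is, up to sign, a quotient of two maximal
minors of $\left[\begin{smallmatrix}R\\Q\end{smallmatrix}\right]$. These have
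degree at most $L$. Exchanging $R$ and $Q$ gives $\Theta^{-1}$.
\end{proof}

\subsection{Constant precision suffices}

Many factors may have a pole at the point of expansion. We therefore follow
each truncation error through all the remaining factors at once, in the spirit
of the precision analysis of \cite{CRV14}.

\begin{lemma}
\label{lem:precision}
Consider a tame sequence, indices $0=t_0<t_1<\dots<t_J=t$, and $a\in\K$. Put
$z=x-a$. Let $\xi_0=w$ be a constant row vector, and let $\xi_l$ be the
expansion of $\xi_{l-1}\Theta_{t_{l-1},t_l}$ with all terms of degree at least
$4$ in $z$ discarded. Then
\[
  \xi_l=wP_{t_l}+O(z^2)\qquad\text{for all } l.
\]
Moreover, $\xi_l$ involves only the powers $z^{-1},\dots,z^3$. It is determined
by $\xi_{l-1}$ and by the numerators and denominators of the entries of
$\Theta_{t_{l-1},t_l}$, in lowest terms, taken modulo $z^9$. The analogous
statements hold for $P_{t_l}^{-1}w$, with a column vector $w$ and the products
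$\Theta_{t_{l-1},t_l}^{-1}\xi_{l-1}$.
\end{lemma}

\begin{proof}
By tameness, every matrix $\Theta_{t',t''}=P_{t'}^{-1}P_{t''}$ has a pole of
order at most $2$ at $a$. Write $\xi_l=\xi_{l-1}\Theta_{t_{l-1},t_l}+\zeta_l$
with $\zeta_l=O(z^4)$. By induction,
\[
  \xi_l=wP_{t_l}+\sum_{i=1}^l\zeta_i\,\Theta_{t_i,t_l}=wP_{t_l}+O(z^2).
\]
Since $P_{t_l}$ has at most a simple pole, so does $\xi_l$. It is thus enough
to know $\Theta_{t_{l-1},t_l}$ modulo $z^5$. The denominator of each entry
vanishes to order at most $2$, so precision $z^9$ on numerators and
denominators suffices. The proof for column vectors is symmetric, because
$\Theta_{t',t''}^{-1}=\Theta_{t'',t'}$.
\end{proof}

\subsection{Scheduling the work}

The schedule is a worst-case form of the logarithmic method \cite{BS80,OL81},
applied to intervals of time.

\begin{proof}[Proof of Theorem~\ref{thm:product}]
We store all the matrices $E_t$. Let $2^{j_0}$ be the least power of two that
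is at least $\alpha$. For $j\ge j_0$, an \emph{interval of level $j$} is a set
$(b,b+2^j]$, where $b$ is a nonnegative multiple of $2^j$.

To build the \emph{table} of such an interval, compute the entries of
$\Theta_{b,b+2^j}$ and of its inverse by Lemma~\ref{lem:explicit}. Then apply
Lemma~\ref{lem:ku}, with $\eps/2$, to the Hasse derivatives of orders
$0,\dots,8$ of all numerators and denominators. The total cost is
$\alpha^22^jT^{\eps/2}(\log T)^{O(1)}\lambda$. Given $a$, the table provides
all these polynomials modulo $(x-a)^9$ in time
$\alpha^2(\log T)^{O(1)}\lambda$.

The construction of this table is spread evenly over the $2^j$ calls to
\texttt{Append} that follow the arrival of $E_{b+2^j}$. At any time, at most
one table per level is under construction. There are $O(\log T)$ levels, so
\texttt{Append} costs $O(\alpha^2T^\eps\lambda)$.

Now suppose that $t$ matrices have been appended. Let $b_j$ be the largest
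multiple of $2^j$ not exceeding $\max(0,t-2^j)$. Then $b_{j+1}\le b_j$ and
$t-b_j<2^{j+1}$, and $b_j=0$ as soon as $2^j\ge t$. Hence $(b_{j+1},b_j]$ is a
union of at most three intervals of level $j$. They end no later than $t-2^j$,
so their tables are complete. The remaining set $(b_{j_0},t]$ has fewer than
$4\alpha$ elements.

We have cut $(0,t]$ into $O(\log T)$ intervals with tables and $O(\alpha)$
single indices. To perform \texttt{Expand}, apply Lemma~\ref{lem:precision} to
this subdivision. An interval costs one use of its table and $O(\alpha^2)$
field operations. A single elementary matrix, or its inverse, costs $O(\alpha)$
field operations. The bound follows.
\end{proof}

\section{Dynamic algorithms for systems and nullspaces}
\label{sec:main}

\subsection{Maintaining a normalized basis}

The data structure consists of the two lists of the configuration, kept in
balanced trees with subtree sizes; the degrees $d$; the scalar $\tau$; and the
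basis $P=P_t$, stored as in Theorem~\ref{thm:product}. Initially $d=0$,
$\tau=1$, and $t=0$.

\begin{algo}[\texttt{Update}]
\label{algo:update}
\leavevmode\\
\emph{Input:} the insertion or deletion of a row or column with node $a$, at
position $\pos$.\\
\emph{Effect:} $P$, $d$, and $\tau$ become those of the new configuration.
\begin{enumerate}[1.,nosep]
\item If the update is shrinking, compute $r$ from Lemma~\ref{lem:local} by one
  call to \texttt{Expand}. Take $k$ and $E$ from Lemma~\ref{lem:step}(i). Set
  $\pi\gets r_k$ and $d_k\gets d_k+1$.
\item If the update is growing, compute $c$ from Lemma~\ref{lem:local} by one
  call to \texttt{Expand}. Take $k$ and $E$ from Lemma~\ref{lem:step}(ii). Set
  $\pi\gets c_k$ and $d_k\gets d_k-1$.
\item Set $\tau\gets(-1)^\sigma\pi\tau$, with $\sigma$ as in
  Lemma~\ref{lem:tau}.
\item Call \texttt{Append} on $E$, and modify the list of rows or columns.
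\end{enumerate}
\end{algo}

\begin{theorem}
\label{thm:basis}
Fix $\eps>0$. Let $\alpha\le N$, and let $s$ be a shift with entries at most
$N$ in absolute value. Consider any sequence of updates over $\F_q$, starting
from the empty configuration, with at most $N$ rows and $N$ columns at all
times. One can maintain $d$, $\tau$, and an implicit normalized basis $P$
deterministically, in $O(\alpha^2N^\eps\lambda)$ bit operations per update in
the worst case. The operation \textup{\texttt{Expand}} on $P$ costs
$\alpha^2(\log N)^{O(1)}\lambda$.
\end{theorem}

\begin{proof}
Algorithm~\ref{algo:update} is correct by Lemmas~\ref{lem:local},
\ref{lem:step}, and~\ref{lem:tau}. By Theorem~\ref{thm:product} with $T=4N$, it
has the announced cost during the first $4N$ updates.

For longer sequences we use global rebuilding \cite{OL81}. Divide time into
phases of $N$ updates. At the start of a phase, create a second, empty copy of
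the structure. Apply each update to both copies, except that the second one
ignores the deletion of an item it does not hold. After each update, insert
into the second copy two of the rows or columns it still lacks, or all of them
if fewer remain. Insertions in the second copy respect the order of the first
one; their positions are found by binary search in the trees.

The second copy always holds a subconfiguration of the first. It lacks at most
$2N$ items at the start of the phase, so it is complete at the end. It then
replaces the first copy. A copy undergoes at most $3N$ updates while it is
being filled, and $N$ more afterwards.
\end{proof}

\subsection{The Cauchy-like case}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replace the generator vectors by
\[
  \tilde g_i=[\,-v_i\;\;1\;\;0\;\;g_i\,],\qquad
  \tilde h_j=[\,0\;\;0\;\;1\;\;h_j^\tr\,]^\tr .
\]
These have length $\alpha+3$, they are nonzero, and
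$\tilde g_i\tilde h_j=g_ih_j$. They thus form a configuration with the same
matrix $A$, and satisfy the hypothesis of Proposition~\ref{prop:answers}(iii).
Apply Theorem~\ref{thm:basis} with the shift $0$ and with $N+3$ in place of
$N$.

By Proposition~\ref{prop:answers}, the rank, the determinant, and the
solvability of $Au=v$ are read from $d$ and $\tau$. A query needs $r^{(j)}$
and, for the inverse, $c^{(i)}$. Each of these is one call to \texttt{Expand}.
The power $y_j^{\,e}$ in a nullspace query takes $O(\log N)$ multiplications.
Queries do not modify $P$, so their answers are consistent until the next
update.
\end{proof}

\begin{remark}
The field is assumed finite only in order to use Lemma~\ref{lem:ku}. Over an
arbitrary field, suppose that all nodes come from a fixed list of $O(N)$
elements and are given by their index. In tables of intervals of length at
least $\sqrt N$, store the values at all these points, using multipoint
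evaluation. For shorter intervals, use Horner's rule during \texttt{Expand}.
The same proof then solves Problem~\ref{pbm:dyn} with
$\softO(\alpha^2\sqrt N)$ field operations per update or query.
\end{remark}

\subsection{The Vandermonde-like case}

Let $A-D_xAZ^\tr=GH^\tr$, with $H\in\F_q^{n\times\alpha}$ fixed. Row $i$ of $A$
depends only on $(x_i,g_i)$, so rows can be inserted and deleted as before.

\begin{corollary}
\label{cor:vandermonde}
Let $\alpha,n\le N$, and suppose given distinct elements
$y_1,\dots,y_n\in\F_q$ that are never used as nodes. After a preprocessing in
$O(\alpha^2N^{1+\eps}\l$$\lambda)$ bit operations, one can insert or delete a
row in $O(\alpha^2N^\eps\lambda)$ bit operations, as long as there are at most
$N$ rows and their nodes are distinct. After each update, one obtains the rank
of $A$, its determinant if it is square, and the solvability of $Au=v$.
\end{corollary}

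\begin{proof}
We use the usual conversion to the Cauchy-like structure \cite{Pan90}. Let
$W=(y_l^{\,n-j})_{j,l}$ and $\varphi(x)=\sum_{j=1}^nh_jx^{n+1-j}$. The
displacement equation reads $A_{ij}-x_iA_{i,j-1}=g_ih_j$, with $A_{i0}=0$. In
particular $x_iA_{in}=g_i\varphi(x_i)$. Multiplying the equation by
$y_l^{\,n+1-j}$ and summing over $j$ gives
\[
  (AW)_{il}=\frac{g_i\varphi(x_i)-g_i\varphi(y_l)}{x_i-y_l}.
\]
So $AW$ is Cauchy-like, with generator vectors $[\,g_i\varphi(x_i)\;\;{-g_i}\,]$
and $[\,1\;\;\varphi(y_l)^\tr\,]^\tr$.

Preprocess the entries of $\varphi$ by Lemma~\ref{lem:ku}, and insert the $n$
columns in the structure of Theorem~\ref{thm:main}. Compute also the nonzero
Vandermonde determinant $\det W$, in $\softO(n)$ field operations by recursive
multipoint evaluation. A row update then costs one evaluation of $\varphi$ and
one update of $AW$. Since $W$ is invertible, the three answers for $A$ follow
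from those for $AW$.
\end{proof}

\subsection{Reed--Solomon decoding}

A received word is a list of pairs $(x_i,v_i)\in\F_q^2$ with distinct $x_i$.
Deleting a pair models an erasure, and changing a symbol takes two updates.

\begin{corollary}
\label{cor:rs}
Fix $1\le\kappa\le N$. A received word of length $m\le N$ can be maintained
under insertions and deletions, in $O(N^\eps\lambda)$ bit operations each, with
the following guarantee. Whenever some polynomial $f$ of degree less than
$\kappa$ disagrees with the current word in exactly $e\le(m-\kappa)/2$
positions, the structure reports $e$, and it returns $f(a)$ for any
$a\in\F_q$ in $(\log N)^{O(1)}\lambda$ bit operations.
\end{corollary}

The word may leave the decoding radius and come back; nothing is claimed while
it is outside.

\begin{proof}
Apply Theorem~\ref{thm:basis} with $\alpha=2$, no columns, rows
$(x_i,[\,1\;\;{-v_i}\,])$, and the shift $(0,\kappa-1)$. We follow the argument
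of Welch and Berlekamp \cite{WB86}. Let $\Lambda$ be the product of the $x-x_i$
over the $e$ error positions. The vector $(f\Lambda,\Lambda)$ lies in $\cL$ and
has leading monomial $x^e\ve_2$, so $d_2\le e$.

Write $P_{*2}=(p_1,p_2)$. The polynomial $p_1-fp_2$ has degree at most
$e+\kappa-1<m-e$, and it vanishes at the $m-e$ correct positions. Hence
$p_1=fp_2$, and $p_2$ then vanishes at all error positions. Since $p_2$ is
monic of degree $d_2\le e$, we get $p_2=\Lambda$ and $d_2=e$.

The roots of $\Lambda$ are simple. So $f(a)$ equals $p_1(a)/p_2(a)$ if
$p_2(a)\ne0$, and $p_1'(a)/p_2'(a)$ otherwise. Two calls to \texttt{Expand}
give these values.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

We prove the three items of Theorem~\ref{thm:lower} in turn.

\subsection{Toeplitz and Vandermonde-like matrices}

We rely on the direct-OR theorem of Abboud, Bringmann, Hermelin, and Shabtay.

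\begin{lemma}[\cite{ABHS22}]
\label{lem:or}
Assume SETH. For all $\eps',\beta>0$ there is $\delta>0$ for which the
following task cannot be solved in time $O(M^{1+\beta-\eps'})$: given $M$
instances of Subset Sum, each with at most $\delta\log_2M$ positive integers
and with target $O(M^\beta)$, decide whether at least one has a solution.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
For $\theta=(\theta_1,\dots,\theta_n)$, let $S$ be the $n\times n$ Toeplitz
matrix with $S_{ij}=\theta_{j-i+1}$ for $j\ge i$, with $-1$ on the subdiagonal,
and with zeros below it. Expansion along the first row and induction give
\begin{equation}
  \label{eq:compositions}
  \det S=\sum\theta_{e_1}\cdots\theta_{e_r},
\end{equation}
where the sum is over all compositions $n=e_1+\dots+e_r$ into positive parts.

Suppose a data structure has preprocessing time $n^c(\log p)^{O(1)}$ and update
time $n^{1-\eta}(\log p)^{O(1)}$. We may assume $c\ge1$ and $\eta\le1$. Put
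$\beta=1/c$ and $\eps'=\beta\eta/3$. Take $\delta$ from Lemma~\ref{lem:or}, and
fix an integer $k\ge\delta/\eps'$. Consider $M$ instances whose targets are at
most $B$, with $1\le B=O(M^\beta)$. Define
\[
  W=kB+1,\qquad w_l=(k+1)^k+(k+1)^{l-1}\quad(1\le l\le k),\qquad
  n=B+W\sum_{l=1}^kw_l .
\]
Then $n=O(M^\beta)$.

Take one instance, with target $b$, and split its integers into $k$ groups of
nearly equal size. Let $\Sigma_l$ be the set of subset sums of group $l$. Add
$B-b$ to every element of $\Sigma_1$, then discard from all the sets the
elements larger than $B$. Each $\Sigma_l$ has $O(M^{\eps'})$ elements. The
instance has a solution if and only if $B=\sigma_1+\dots+\sigma_k$ for some
$\sigma_l\in\Sigma_l$. Set $\theta_e=1$ when $e=\sigma+Ww_l$ for some $l$ and
some $\sigma\in\Sigma_l$, and $\theta_e=0$ otherwise.

Consider a composition that contributes to \eqref{eq:compositions}. Each part
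is at least $W(k+1)^k$, while $n<W(k+1)^{k+1}$. So there are at most $k$ parts.
Their terms $\sigma$ therefore add up to less than $W$. It follows that these
terms add up to $B$, and that the terms $w_l$ add up to $w_1+\dots+w_k$.
Reading the last equality in base $k+1$ shows that each $l$ occurs exactly
once.

Over $\Z$, the determinant of $S$ is thus $k!$ times the number of solutions
$(\sigma_1,\dots,\sigma_k)$. It is at most $k!\,(B+1)^k\le n^k$. Hence it is
nonzero if and only if it is nonzero modulo one of the first $k$ primes larger
than $n$. These primes are $O(n)$, and a sieve finds them in time $\softO(n)$.

Run one copy of the data structure for each of these primes, starting from
$\theta=0$. For each instance in turn, set the required diagonals to $1$, read
the answers, and reset these diagonals. The total time is
\[
  \softO\big(n^c+M^{1+\eps'}n^{1-\eta}\big)
  =\softO\big(M^{1+\beta-2\eps'}\big),
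\]
which contradicts Lemma~\ref{lem:or}.

For Vandermonde-like matrices, take $x_i=i$ and $V=(x_i^{j-1})_{i,j}$. This
matrix is invertible because $p>n$. Let $A=VS$, and let $\chi$ be the column
vector $(x_i^n)_i$. View $\theta$ as a row vector. From
$D_xV=VZ+\chi\ve_n^\tr$ and $\ve_n^\tr SZ^\tr=-\ve_n^\tr$, we obtain
\[
  A-D_xAZ^\tr=V(S-ZSZ^\tr)+\chi\ve_n^\tr
  =V\ve_1\,\theta-V\ve_2\,\ve_1^\tr+\chi\,\ve_n^\tr .
\]
This is a generator of length $3$, in which a change of $\theta_e$ affects one
entry of $H$ and nothing else. The matrices $A$ and $S$ are singular at the
same times, so the same reduction applies.
\end{proof}

\subsection{Dependence on the displacement rank}

The reduction is the usual bordering argument for dense dynamic matrices; see
\cite{HKNS15,BNS19}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
By \cite{HKNS15}, OMv implies the following. After a polynomial-time
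preprocessing of $M\in\{0,1\}^{\nu\times\nu}$, one cannot decide whether
$a^\tr Mb>0$ for $\nu$ pairs $a,b\in\{0,1\}^\nu$, given online, in total time
$O(\nu^{3-\eta/2})$.

Take a prime $p=O(\nu^2)$ larger than $\nu^2+4\nu+2$. Choose distinct nodes
$x_0,\dots,x_{2\nu}$ and $y_0,\dots,y_{2\nu}$ in $\F_p$. Let
$B=\left[\begin{smallmatrix}I&M\\0&I\end{smallmatrix}\right]$, $a'=(a,0)$, and
$b'=(0,b)$. Then
\[
  \det\begin{bmatrix}0&a'^\tr\\b'&B\end{bmatrix}=a^\tr Mb,
\]
and this integer lies between $0$ and $\nu^2<p$. The bordered matrix is
Cauchy-like with $\alpha=4\nu$. Indeed, with $i$ and $j$ ranging from $1$ to
$2\nu$, one can take
\begin{align*}
  g_i&=\big((B_{ij}(x_i-y_j))_j,\ \ve_i\big), & h_j&=(\ve_j,\ 0),\\
  g_0&=\big((a'_j(x_0-y_j))_j,\ 0\big), & h_0&=\big(0,\ (b'_i(x_i-y_0))_i\big).
\end{align*}
Only $g_0$ and $h_0$ depend on $(a,b)$, so each pair costs four updates. An
update time $\alpha^{2-\eta}(\log p)^{O(1)}$, where we may assume $\eta\le1$,
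would give total time $\softO(\nu^{3-\eta})$. This is a contradiction.
\end{proof}

\subsection{Algebraic algorithms}

We use the transcendence degree argument of Motzkin and Belaga
\cite[Chap.~5]{BCS97}; see \cite{FHM01} for related dynamic lower bounds.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
Take all generators equal to $1$. Insert $N-1$ rows and $N$ columns whose
$2N-1$ nodes are algebraically independent over $\mathbb{Q}$. Let $\K_0$ be the
field generated by these nodes and by the finitely many elements present in the
program and in memory. Now insert a row whose node $a$ is transcendental over
$\K_0$. By Cauchy's formula, the determinant to report is $\Phi(a)$, where
\[
  \Phi(x)=\mu\,\frac{\prod_{i<N}(x-x_i)}{\prod_{j\le N}(x-y_j)}
  \qquad\text{for some nonzero }\mu\in\K_0 .
\]

Suppose this update uses $t$ arithmetic operations. Then $\Phi(a)\in\K_1(a)$
for a field $\K_1$ generated by at most $2t+1$ elements of $\K_0$. Since $a$ is
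transcendental over $\K_0$, this means that $\Phi\in\K_1(x)$. All zeros and
poles of $\Phi$ are therefore algebraic over $\K_1$. Comparing transcendence
degrees gives $2t+1\ge2N-1$.

Delete the new row and repeat, with $\K_0$ enlarged by the current memory and
with a new transcendental node. Every second update then costs at least $N-1$
operations.
\end{proof}

\end{document}
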